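# A Fourth-Root Law for Accurate Targeting under Targeted Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Aid programs and lenders increasingly determine eligibility from personal data, and one privatized dataset may have to support many such decisions. Kohli and Blumenstock proposed $(B,\epsilon,\delta)$-targeted differential privacy for this setting. They proved that preserving one decision with probability $\gamma$ requires $\lceil 2/B\rceil\ge\lceil\epsilon^{-1}\ln Q\rceil$, for an explicit $Q=Q(\gamma,\epsilon,\delta)$. We give a condition that is both necessary and sufficient, up to absolute constants and rounding, for any number $m$ of decision rules. Let $L=\ln((e^\epsilon-1)/\delta)$. To preserve the decisions that have margin at least $\rho$, for a worst-case list of rules in high dimension, the threshold is
$$\frac{\rho}{B}\asymp\frac{\ln Q+\min\{m,\;m^{1/4}L^{3/4}\}}{\epsilon}.$$
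Optimal general-purpose query release gives $\sqrt m$ in place of $m^{1/4}$. Our algorithm applies to arbitrary rules in any dimension, and when $m\ge L$ it preserves all these decisions with probability one. For datasets with $D$ entries, $m^{1/4}$ can be replaced by $\min\{m,D\}^{1/4}$, up to logarithmic factors.

## Introduction

Mobile phone records have been used to direct emergency cash transfers to poor households [2]. The records are sensitive, so the organization that holds them may wish to share only a privatized copy. That copy is useful if it leads to the same decisions as the original.

Kohli and Blumenstock [1] study this problem using *targeted differential privacy* (TDP), which conceals changes of Euclidean length at most $B$ in one person's record. Their main theorem is a necessary condition on $(B,\epsilon,\delta)$ for accurate targeting. They point out that it is not a sufficient condition. It also concerns a single yes-or-no decision, while a released dataset is typically used for many people, programs and candidate models.

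We determine how the admissible value of $B$ depends on the number $m$ of decision rules. There are three contributions. The first is a stronger necessary condition, which grows with $m$. The second is an algorithm that meets this condition up to a constant factor, simultaneously in $m$, $\epsilon$, $\delta$ and $\gamma$. The third is a version for datasets with few features, which is optimal up to logarithmic factors for rules that read one record.

## A framework and algorithm for targeting with many rules

A data holder has a dataset $X$ and a public list of binary rules $T_1,\dots,T_m$. A rule may depend on all of $X$. For example, it may train a model and then classify one person. The holder releases $X_{priv}$, and a program official evaluates the rules on it.

Some decisions are too close to preserve. If accuracy is demanded at every dataset, as in [1], then $\gamma\le(e^\epsilon+\delta)/(e^\epsilon+1)$ however small $B$ is (Proposition 1). We therefore demand accuracy only for decisions with *margin* at least $\rho$, meaning that the data must move a Euclidean distance of at least $\rho$ to reverse them. Put
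$$L=\ln\frac{e^\epsilon-1}{\delta},\qquad Q=\frac{\gamma+e^{-L}}{1-\gamma+e^{-L}},\qquad \Lambda=\ln Q+\min\{m,\;m^{1/4}L^{3/4}\}.$$
This $Q$ is the quantity in [1], rewritten. Suppose $\gamma\ge3/4$ and $\delta\le\min\{\epsilon,1\}/250$. Our main results, stated fully in the *Supplemental Information*, are as follows.

- **Necessity (Theorem 1).** With enough features, there are $m$ rules for which accuracy forces $\lceil\rho/B\rceil\ge c\Lambda/\epsilon$. This holds for all sufficiently small margins, and for all $\rho\le1/6$ when $\delta\le(1-e^{-\epsilon})/m$.
- **Sufficiency (Theorem 2).** If $\rho/B\ge C\Lambda/\epsilon$, then for any $m$ rules a single TDP release preserves all decisions of margin at least $\rho$ with probability at least $\gamma$.

The algorithm represents each rule by a smoothed signed distance to its decision boundary. It draws one Gaussian perturbation $Z$ of the dataset. It then takes the tangent plane of each signed distance at the true data $X$, and evaluates that plane at $Z$. For fixed $Z$, the first-order effect of moving $X$ cancels, and only curvature remains to be concealed. Smoothing at scale $r$ costs error of order $r$ and leaves curvature $1/r$. Concealing this curvature for $m$ rules costs error of order $\sqrt m/r$. The two costs balance at $r\approx m^{1/4}$.

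## Evaluation of the privacy-accuracy tradeoff

The table compares bounds on $\epsilon\rho/B$ up to constants. It takes $\gamma=3/4$, small $\epsilon$, $0<\delta\le\epsilon^2$ and $m\ge L$, so that $L\asymp\ln(1/\delta)$. The dataset has $D$ entries.

| Approach | Necessary | Sufficient |
|---|---|---|
| Analysis of one rule [1, 3] | $1$ | not addressed for $m$ rules |
| Optimal release of $m$ general queries [6–8] | | $m^{1/2}L^{1/2}$ |
| Gaussian noise on the data | | $D^{1/2}L^{1/2}$ |
| **Theorems 1 and 2** | $m^{1/4}L^{3/4}$ | $m^{1/4}L^{3/4}$ |
| **Theorem 3** | | $D^{1/4}\ln^{3/2}(mD/\delta)$ |

**Number of rules.** The required margin grows linearly for the first $L$ rules, and as a fourth root afterwards. Under pure privacy ($\delta=0$) it stays linear.

**Certainty.** When $m\ge L$, raising $\gamma$ from $3/4$ to $1$ changes $\Lambda$ by only a constant factor.

**Population size.** Suppose that $m$ fixed models are applied to each person's own $d$ features. The algorithm can then be run on each row independently, because neighboring datasets differ in one row. Each person receives the accuracy guarantee at a margin that does not depend on the population size. For $\epsilon\le1$, Theorems 1–3 place the worst-case threshold for $\lceil\rho/B\rceil$, at small margins, at $\min\{m,d\}^{1/4}/\epsilon$ up to logarithmic factors.

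## Discussion

The fourth root comes from the Euclidean geometry of TDP. The classical $\sqrt m$ lower bounds for counting queries measure distance by the number of changed rows, so they do not conflict with our results. The same saving is available under classic differential privacy: Proposition 2 releases any $m$ Lipschitz functions of a statistic with bounded Euclidean sensitivity.

The results have limits. The list of rules must be fixed before the release. The smoothing and rounding steps need not run in polynomial time, and the constants are not tuned for deployment. The lower bound concerns worst-case lists, and particular lists may be easier. When there are many more rules than features, a logarithmic gap remains.

## Methods

### Targeted Differential Privacy

**Preliminaries.** Let $\mathbb L$ be the set of $n\times d$ matrices whose rows lie in the Euclidean unit ball. We regard it as a subset of $\mathbb R^D$, where $D=nd$, with the Euclidean (Frobenius) norm $\|\cdot\|$. Two datasets are *classic neighbors* if they differ in exactly one row. They are *$B$-neighbors* if, in addition, their distance is at most $B$. Two laws $P,P'$ are *$(\epsilon,\delta)$-close* if $P(S)\le e^\epsilon P'(S)+\delta$ for every event $S$, and likewise with $P$ and $P'$ exchanged.

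**Definition 1** ([1]). A randomized algorithm $A$ on $\mathbb L$ is *$(B,\epsilon,\delta)$-TDP* if $A(X)$ and $A(X')$ have $(\epsilon,\delta)$-close laws for all $B$-neighbors $X,X'$.

A *rule* is a nonconstant measurable map $T:\mathbb L\to\{0,1\}$. Being nonconstant is equivalent to the minimal responsiveness assumed in [1]. The *margin* of $T$ at $X$ is
$$\operatorname{mar}_T(X)=\inf\{\|X-X'\|:X'\in\mathbb L,\ T(X')\ne T(X)\}.$$

**Definition 2.** An algorithm $A:\mathbb L\to\mathbb L$ is *$(\rho,\gamma)$-accurate* for $T$ if $\mathbb P(T(A(X))=T(X))\ge\gamma$ whenever $\operatorname{mar}_T(X)\ge\rho$. It is *jointly* $(\rho,\gamma)$-accurate for $T_1,\dots,T_m$ if, for every $X$,
$$\mathbb P\big(T_j(A(X))=T_j(X)\text{ for all }j\text{ with }\operatorname{mar}_{T_j}(X)\ge\rho\big)\ge\gamma.$$

Setting $\rho=0$ gives the accuracy notion of [1]. Our lower bound assumes accuracy for each rule separately, and our upper bounds deliver joint accuracy.

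**Related work.** For one binary function, D'Oliveira, Médard and Sadeghi [3] found the optimal balanced mechanism in terms of graph distance to the decision boundary; see [4, 5] for extensions. Jacobsen and Kohli [10] study the efficiency of private aid allocation, which is a different objective.

For $m$ queries of sensitivity one, the optimal maximum error has order $m/\epsilon$ under pure privacy [6, 9], and order $\sqrt{m\ln(1/\delta)}/\epsilon$ in the usual range of approximate privacy [6–8]. The linear regime of our result uses these known methods. The new contribution is the fourth-root regime, which to our knowledge has not appeared before. Our noise distribution also answers, for $\delta\ge e^{-m}$, a question of Ghazi, Kumar and Manurangsi [7] about error bounds that hold with probability one (Remark 1).

Several ingredients come from earlier work. The lower bound transfers reconstruction [11, 12] and fingerprinting [13, 14] arguments to Euclidean space, and uses group privacy to obtain the dependence on $\delta$, as in [6]. The smoothing is due to Lasry and Lions [15]. The first-order cancellation resembles Neyman orthogonality in statistics [16]. Lemma 4 is a moment version of the derivative criterion for Lipschitz privacy [17]. Theorem 3 combines our construction with the median mechanism [18].

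### Private Tangent Algorithm

**Algorithm 1.** The inputs are $X$, the rules $T_1,\dots,T_m$, a margin $\rho$, and privacy parameters with $2\le L\le m$. For an absolute constant $C_2$, set
$$\sigma=\frac{2eB\sqrt L}{\epsilon},\qquad r=\frac{C_2B}{\epsilon}\,m^{1/4}L^{3/4}.$$

1. Define $f_j(x)=\tfrac12\big[\operatorname{dist}(x,T_j^{-1}(0))-\operatorname{dist}(x,T_j^{-1}(1))\big]$ on $\mathbb R^D$, and let $F=(f_1,\dots,f_m)$.
2. Let $h_j$ be the smoothing of $f_j$ at scale $r$ from Lemma 5.
3. Draw $Z\sim N(X,\sigma^2I_D)$.
4. Compute $\Phi(X,Z)\in\mathbb R^m$, where
$$\Phi_j(x,z)=h_j(x)+r\sin\frac{\langle\nabla h_j(x),z-x\rangle}{r}.$$
5. Set $Y=\Phi(X,Z)+r\xi$, where $\xi$ is drawn independently from the density in Lemma 6 with $p=L$.
6. From a fixed finite $(\rho/8)$-net of $\mathbb L$, return the first point $X_{priv}$ that minimizes $\|F(X_{priv})-Y\|_\infty$.

The sine in Step 4 keeps the tangent-plane term bounded.

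# Supplemental Information

## 1 Supplementary Note: Accurate Targeting with Many Rules

### 1.1 Formalizing the setting

Except where stated otherwise, we assume
$$B,\rho,\epsilon>0,\qquad 0\le\delta\le\frac{\min\{\epsilon,1\}}{250},\qquad \frac34\le\gamma\le1,\qquad(\gamma,\delta)\ne(1,0).$$
We set $L=\infty$ when $\delta=0$. These assumptions give
$$L\ge\epsilon+5\qquad\text{and}\qquad 1\le\ln Q<\infty.$$
The letters $c,C,C_1,\dots$ denote positive absolute constants. For a random variable $V$ we write $[V]_p=(\mathbb E|V|^p)^{1/p}$. A standard Gaussian satisfies $[V]_p\le\sqrt p$ for $p\ge2$.

### 1.2 The case of one rule

The first lemma restates the Switch Lemma of [1].

**Lemma 1.** Let $A$ be $(B,\epsilon,\delta)$-TDP and let $s$ be a positive integer. If $X,X'$ are classic neighbors with $\|X-X'\|\le sB$, then for every event $S$,
$$\mathbb P(A(X)\in S)+e^{-L}\le e^{s\epsilon}\big(\mathbb P(A(X')\in S)+e^{-L}\big).$$

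*Proof.* For $s=1$ this is Definition 1, since $\delta=(e^\epsilon-1)e^{-L}$. In general, divide the segment from $X$ to $X'$ into $s$ equal steps. ∎

The next proposition is elementary, and its bounds are implicit in [1, 3]. It contains Theorem 1 of [1] and shows why a margin is needed. Both it and Lemma 1 hold for every $\delta\ge0$, and the proposition also allows $\gamma\ge1/2$ and $\rho=0$.

**Proposition 1.** Let $A$ be $(B,\epsilon,\delta)$-TDP and $(\rho,\gamma)$-accurate for $T$.

(a) If classic neighbors $X,X'$ have $T(X)\ne T(X')$ and margins at least $\rho$, then $\lceil\|X-X'\|/B\rceil\ge\lceil\epsilon^{-1}\ln Q\rceil$.

(b) If $\rho=0$, then $\ln Q\le\epsilon$. Equivalently, $\gamma\le(e^\epsilon+\delta)/(e^\epsilon+1)$.

*Proof.* For (a), apply Lemma 1 to $S=T^{-1}(T(X))$. For (b), take classic neighbors with different decisions. Repeatedly bisect the segment between them, keeping a half whose endpoints have different decisions. Once its length is at most $B$, apply (a). ∎

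### 1.3 Formal analysis of the necessary condition

We encode a whole discrete database $z=(z_1,\dots,z_N)$, with blocks $z_i\in\{\pm1\}^k$, in one person's record. Changing $\tau$ blocks moves the record a distance proportional to $\sqrt\tau$. This converts square-root lower bounds into fourth-root lower bounds.

**Lemma 2 (Encoding).** Let $Nk\le d$ and $\tau>0$. Put $a=4\rho/\sqrt\tau$, and assume $a\sqrt N\le1$. Let $(S_j)$ be real functions of $z$ that change by at most $2$ when one block changes. Assume that each takes some value at least $\tau$ and some value at most $-\tau$. Then there are datasets $X(z)$ and rules $T_j$, reading only the first row, such that:

1. if $z,z'$ differ in exactly one block, then $X(z),X(z')$ are classic neighbors at distance at most $2a$;
2. if $|S_j(z)|\ge\tau$, then $T_j(X(z))=\mathbf 1\{S_j(z)>0\}$, with margin at least $\rho$.

*Proof.* Take a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^k$. The balls of radius $\frac12$ about its points cover the unit ball, so by volume it has at least $2^k$ points. Let $\psi$ be an injection of $\{\pm1\}^k$ into this subset. Let the first row of $X(z)$ be $x(z)=a(\psi(z_1),\dots,\psi(z_N))$, padded with zeros, and let the other rows be zero. Then $\|x(z)\|\le a\sqrt N\le1$, and property 1 holds.

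Put $K_j^\pm=\{x(z):\pm S_j(z)\ge\tau\}$. If $S_j(z)\ge\tau$ and $S_j(z')\le-\tau$, then $z$ and $z'$ differ in at least $\tau$ blocks. Hence $\operatorname{dist}(K_j^+,K_j^-)\ge a\sqrt\tau/2=2\rho$. Define $T_j(X)=\mathbf 1\{\operatorname{dist}(X_1,K_j^+)<\rho\}$, where $X_1$ is the first row. Property 2 follows from the triangle inequality. ∎

Given this encoding and a $(B,\epsilon,\delta)$-TDP algorithm $A$, put
$$y_j=2T_j(A(X(z)))-1,\qquad \epsilon'=\epsilon\lceil2a/B\rceil,\qquad\delta'=e^{\epsilon'-L}.$$
If $A$ is $(\rho,\gamma)$-accurate for $T_j$, then
$$\operatorname{sign}(S_j(z))\;\mathbb E[y_j\mid z]\ge\tfrac12\quad\text{whenever }|S_j(z)|\ge\tau.\tag{1}$$
Privacy, on the other hand, limits the correlation of $y$ with any one block.

**Lemma 3.** Let all bits of $z$ be independent, and let each block have mean vector $\mu$. Let $u(y)\in\mathbb R^k$ have norm at most $1$, and put $V=\langle u(y),z_i-\mu\rangle$. Then
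$$\mathbb E|V|\le\sqrt{2\epsilon'+4}+2\sqrt k\,\delta'.$$
If $\mu=0$, then also $\mathbb EV^2\le2\epsilon'+4+k\delta'$.

*Proof.* Form $z'$ by replacing $z_i$ with an independent copy, and let $y'$ be the output on $z'$. Since $y'$ is independent of $z_i$, Hoeffding's inequality gives $\mathbb P(|\langle u(y'),z_i-\mu\rangle|>t)\le2e^{-t^2/2}$. Apply Lemma 1 conditionally on $(z,z')$ and average. This yields
$$\mathbb P(|V|>t)\le\min\{1,2e^{\epsilon'-t^2/2}\}+\delta'.$$
The first term is the tail of a nonnegative variable with second moment $2\epsilon'+2\ln2+2\le2\epsilon'+4$. Also $|V|\le2\sqrt k$, and $|V|\le\sqrt k$ when $\mu=0$. Integrating the tail over these ranges proves both claims. ∎

**Theorem 1 (Necessary condition).** Assume at least one of the following:

(i) $d\ge m$ and $\rho\le m^{-1/4}/32$;

(ii) $d\ge m^{3/2}$, $\rho\le1/6$ and $\delta\le(1-e^{-\epsilon})/m$.

Then there are $m$ rules, reading only the first row and not depending on $B$, with the following property. If a $(B,\epsilon,\delta)$-TDP algorithm is $(\rho,\gamma)$-accurate for each of them, then
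$$\Big\lceil\frac\rho B\Big\rceil\ge\frac c\epsilon\Big(\ln Q+\min\{m,\;m^{1/4}L^{3/4}\}\Big).$$

*Proof.* We may use fewer than $m$ rules and repeat some of them. Let $M=\min\{m,m^{1/4}L^{3/4}\}$.

If $M\le1000\ln Q$, take $T(X)=\mathbf 1\{X_{11}>0\}$. Proposition 1(a), with first rows $\pm\rho e_1$, gives $2\lceil\rho/B\rceil\ge\epsilon^{-1}\ln Q$, which suffices. We therefore assume $M>1000\ln Q$. Then $m>1000$, and it is enough to prove $\epsilon\lceil\rho/B\rceil\ge cM$.

*A fingerprinting inequality.* Let $N\ge1$ satisfy $Nm\le d$. Apply Lemma 2 with $k=m$, $S_j(z)=\sum_iz_{ij}$ and $\tau=N/2$. This is allowed because $a\sqrt N=4\sqrt2\rho\le1$.

Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $[-2,2]$. Given $\theta$, let the bits $z_{ij}$ be independent with means $\mu_j=\tanh\theta_j$. Put $g_j(t)=\mathbb E[y_j\mid\theta_j=t]$.

When $\theta_j=2$, each $z_{ij}$ equals $-1$ with probability $1/(1+e^4)$. By Markov's inequality, $S_j<N/2$ has probability at most $4/(1+e^4)<0.08$. Hence (1) gives $g_j(2)\ge1/3$. In the same way, $g_j(-2)\le-1/3$. Differentiating the likelihood $\prod_i e^{tz_{ij}}/(2\cosh t)$ shows that
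$$\mathbb E\Big[y_j\sum_i(z_{ij}-\mu_j)\Big]=\mathbb E\,g_j'(\theta_j)=\frac{g_j(2)-g_j(-2)}4\ge\frac16.$$
Sum over $j$, and apply Lemma 3 conditionally on $\theta$ with $u(y)=y/\sqrt m$. We obtain
$$\frac1{6N}\le\sqrt{\frac{2\epsilon'+4}m}+2\delta'.$$
One of the two terms on the right is at least $1/(12N)$. Therefore
$$\epsilon'\ge\min\Big\{\frac m{288N^2}-2,\;L-\ln(24N)\Big\}.\tag{2}$$

*Case 1: $m<288L$.* Take $N=1$, which both (i) and (ii) allow. Since $m>1000$ and $L\ge5$, inequality (2) gives $\epsilon'\ge m/864$. Also $\epsilon'=\epsilon\lceil8\sqrt2\rho/B\rceil\le12\epsilon\lceil\rho/B\rceil$. This proves the claim.

In the remaining cases $m\ge288L$, and we will find an encoding with
$$\tau\ge c\sqrt{m/L},\qquad\epsilon'>\epsilon,\qquad\epsilon'\ge L/5.\tag{3}$$
This is enough. The middle inequality gives $\lceil2a/B\rceil\ge2$, so $2a/B\ge\epsilon'/(2\epsilon)$. Consequently
$$\frac\rho B=\frac{a\sqrt\tau}{4B}\ge\frac{L\sqrt\tau}{80\epsilon}\ge\frac{\sqrt c}{80}\cdot\frac{m^{1/4}L^{3/4}}\epsilon.$$

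*Case 2: $m\ge288L$ and (ii) holds.* Take $N=\lfloor\sqrt{m/(288L)}\rfloor$. Then $Nm\le d$ and $24N\le\sqrt m$. The bound on $\delta$ in (ii) says that $\ln m\le L-\epsilon$. Thus (2) gives
$$\epsilon'\ge\min\{L-2,\;(L+\epsilon)/2\}=(L+\epsilon)/2.$$
Since $\tau=N/2$, all three conditions in (3) hold.

*Case 3: $m\ge288L$ and (i) holds.* Here we use a different encoding. Let $k=\lceil64L\rceil$, and let $N$ be the largest power of two with $Nk\le m$. Then $N\ge m/(130L)$. Let $H$ be an $N\times N$ Hadamard matrix. Apply Lemma 2 to
$$S_{lb}(z)=\sum_iH_{li}z_{ib}\quad(l\le N,\ b\le k),\qquad\tau=\sqrt N/64.$$
This is allowed because $a\sqrt N=32\rho N^{1/4}\le1$.

Let $z$ be uniform. Since $\mathbb ES_{lb}^2=N$ and $\mathbb ES_{lb}^4\le3N^2$, Hölder's inequality gives $\mathbb E|S_{lb}|\ge\sqrt{N/3}$. By (1),
$$\mathbb E[y_{lb}S_{lb}]\ge\tfrac12\mathbb E|S_{lb}|-\tfrac32\tau\ge\sqrt N/4.$$
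Define $w_i\in\mathbb R^k$ by $w_{ib}=N^{-1/2}\sum_lH_{li}y_{lb}$. Then
$$\sum_i\|w_i\|^2=Nk\qquad\text{and}\qquad\mathbb E\sum_i\langle w_i,z_i\rangle\ge Nk/4.$$
Put $u_i=w_i/\|w_i\|$, or $u_i=0$ if $w_i=0$. The Cauchy–Schwarz inequality and Lemma 3 give
$$\frac k{16}\le\frac1N\sum_i\mathbb E\langle u_i,z_i\rangle^2\le2\epsilon'+4+k\delta'.$$
If $\delta'>1/32$, then $\epsilon'>L-\ln32$. Otherwise $\epsilon'\ge k/64-2\ge L-2$. In both cases $\epsilon'\ge L-4$, and (3) follows from $L\ge\epsilon+5$. ∎

### 1.4 Private tangent algorithm details

We prove privacy by moving continuously from one input to the other. The following lemma reduces this to a single moment bound.

**Lemma 4.** Let $p\ge1$. Let $(\pi_t)_{0\le t\le1}$ be probability densities on a Euclidean space, with $(t,\omega)\mapsto\pi_t(\omega)$ locally Lipschitz. Put $\ell_t=\partial_t\ln\pi_t$ on $\{\pi_t>0\}$. If $[\ell_t]_p\le\epsilon/e$ under $\pi_t$ for almost every $t$, then $\pi_0$ and $\pi_1$ are $(\epsilon,(e^\epsilon-1)e^{-p})$-close.

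*Proof.* Since $\pi_t\ge0$, the derivative $\partial_t\pi_t$ vanishes almost everywhere on the set where $\pi_t=0$. Fix an event $S$ and put $P(t)=\int_S\pi_t$. By Fubini's theorem, $P$ is absolutely continuous, with $P'(t)=\mathbb E_{\pi_t}[\ell_t\mathbf 1_S]$. The inequality $|\ell|\le\epsilon+\epsilon(|\ell|/\epsilon)^p$ gives
$$|P'(t)|\le\epsilon\,(P(t)+e^{-p}).$$
So $\ln(P(t)+e^{-p})$ changes by at most $\epsilon$ on $[0,1]$, which is the claim. ∎

Next comes the Lasry–Lions smoothing [15], with a proof for completeness.

**Lemma 5 (Smoothing).** Let $f:\mathbb R^D\to\mathbb R$ be 1-Lipschitz and let $r>0$. There is a smooth 1-Lipschitz function $h$ with $|h-f|\le2r$ and $\|\nabla^2h\|_{op}\le1/r$.

*Proof.* Define
$$g(z)=\inf_w\Big\{f(z+w)+\frac{\|w\|^2}{4r}\Big\},\qquad h_0(x)=\sup_w\Big\{g(x+w)-\frac{\|w\|^2}{2r}\Big\}.$$
Both functions are 1-Lipschitz. Moreover $f-r\le g\le f$ and $g\le h_0\le g+r/2$, so $|h_0-f|\le r$.

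Substituting $z=x+w$ shows that $h_0(x)+\|x\|^2/(2r)$ is a supremum of affine functions, hence convex. Similarly, $\tilde g(z)=g(z)-\|z\|^2/(4r)$ is concave. Expanding the squares gives
$$h_0(x)-\frac{\|x\|^2}{2r}=\sup_z\Big\{\tilde g(z)-\frac{\|z-2x\|^2}{4r}\Big\}.$$
The expression in braces is jointly concave in $(x,z)$, so the left side is concave. Let $h$ be the convolution of $h_0$ with a smooth probability density supported in the ball of radius $r$. Convolution preserves the Lipschitz bound and both curvature bounds, and it changes $h_0$ by at most $r$. ∎

The noise in Step 5 has a product density multiplied by a cutoff in the maximum norm.

**Lemma 6 (Bounded noise).** Let $2\le p\le m$ and $\kappa=4+\ln(m/p)$. There is a Lipschitz probability density $q$, supported on $[-3,3]^m$, such that for $\xi\sim q$ and every $w\in\mathbb R^m$,
$$\big[\langle\nabla\ln q(\xi),w\rangle\big]_p\le C_1\big(\sqrt p\,\|w\|+p\kappa\|w\|_\infty\big).$$

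*Proof.* Put $t_0=1-4/\kappa$. Let $U$ be the even continuous function with $U(t)=-4\ln(1-t)$ on $[0,t_0]$ and slope $\kappa$ on $[t_0,\infty)$. Then $|U'|\le\kappa$, and $\int e^{-U}\ge2\int_0^1(1-t)^4dt=2/5$. Let $\zeta$ have density $\varphi\propto e^{-U}$. By symmetry $\mathbb EU'(\zeta)=0$. Direct integration gives
$$\mathbb EU'(\zeta)^2\le5\Big(\frac{16}3+\frac{256}{\kappa^3}\Big)\le47,\qquad\mathbb P(|\zeta|>2)\le\frac54e^{-\kappa}\le\frac p{2m}.$$

Let $\chi(x)=\min\{1,(3-\|x\|_\infty)_+\}$, and define
$$q(x)=J^{-1}\chi(x)^p\prod_j\varphi(x_j),$$
where $J$ is the normalizing constant. Since $\chi=1$ on $[-2,2]^m$, we have $J\ge(1-p/(2m))^m\ge e^{-p}$. Almost everywhere on $\{q>0\}$,
$$\langle\nabla\ln q(x),w\rangle=-\sum_jw_jU'(x_j)+\frac{p\langle\nabla\chi(x),w\rangle}{\chi(x)}.$$

For the first term we use the moment form of Bernstein's inequality [19, Chapter 2]. It states that independent centered variables $V_j$ with $|V_j|\le b$ and total variance at most $v$ satisfy $[\sum_jV_j]_p\le C(\sqrt{pv}+pb)$. Because $q\le e^p\varphi^{\otimes m}$, the $p$-norm of the first term under $q$ is at most $eC(\sqrt{47p}\,\|w\|+p\kappa\|w\|_\infty)$.

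In the $p$-th moment of the second term, the powers of $\chi$ cancel. Since $|\langle\nabla\chi,w\rangle|\le\|w\|_\infty$, this moment is at most $J^{-1}(p\|w\|_\infty)^p$. The $p$-norm of the second term is thus at most $ep\|w\|_\infty$. ∎

We can now analyze the central steps of the algorithm.

**Proposition 2.** Let $2\le L\le m$, and let $f_1,\dots,f_m$ be any 1-Lipschitz functions on $\mathbb R^D$. On input $x\in\mathbb R^D$, Steps 2–5 of Algorithm 1 produce $Y$ with
$$\|Y-F(x)\|_\infty\le6r=\frac{6C_2B}\epsilon\,m^{1/4}L^{3/4}\qquad\text{with probability one.}$$
If $\|x-x'\|\le B$, then the laws of $(Z,Y)$ on inputs $x$ and $x'$ are $(\epsilon,\delta)$-close.

*Proof.* The smoothing, the sine term and the noise contribute errors of at most $2r$, $r$ and $3r$. This proves the first claim.

For privacy, put $v=x'-x$ and $x_t=x+tv$. Fix $z$, and write $\alpha_j=\langle\nabla h_j(x_t),z-x_t\rangle/r$. Then
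$$W_j:=\frac{\partial}{\partial t}\Phi_j(x_t,z)=(1-\cos\alpha_j)\langle\nabla h_j(x_t),v\rangle+\cos\alpha_j\,\langle\nabla^2h_j(x_t)v,\;z-x_t\rangle.$$
Since $|1-\cos\alpha|\le|\alpha|$, it follows that
$$|W_j|\le|\langle b_j,z-x_t\rangle|+|\langle b_j',z-x_t\rangle|,\qquad\|b_j\|,\|b_j'\|\le B/r.\tag{4}$$
Here $b_j=(B/r)\nabla h_j(x_t)$ and $b_j'=\nabla^2h_j(x_t)v$ do not depend on $z$.

On input $x_t$, the pair $(Z,Y)$ has density
$$\pi_t(z,y)=(2\pi\sigma^2)^{-D/2}e^{-\|z-x_t\|^2/(2\sigma^2)}\;r^{-m}\,q\Big(\frac{y-\Phi(x_t,z)}r\Big),$$
which is locally Lipschitz in $(t,z,y)$. Under $\pi_t$, the vector $G=Z-x_t$ has law $N(0,\sigma^2I)$ and is independent of $\xi$. The vector $W$ is a function of $G$. Almost surely,
$$\ell_t=\frac{\langle G,v\rangle}{\sigma^2}-\frac1r\langle\nabla\ln q(\xi),W\rangle.$$

By (4), $[W_j]_p\le2B\sigma\sqrt p/r$ for all $p\ge2$. Minkowski's inequality, applied to $\sum_jW_j^2$, gives the first bound below. The second follows by taking $p=L+\ln m$ and using $[\|W\|_\infty]_L\le m^{1/p}\max_j[W_j]_p$:
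$$\big[\|W\|\big]_L\le\frac{2B\sigma}r\sqrt{mL},\qquad\big[\|W\|_\infty\big]_L\le\frac{2eB\sigma}r\sqrt{L+\ln m}.$$
Write $m=Le^u$ with $u\ge0$. Then $\kappa=4+u$ and $L+\ln m\le L(4+u)$, so
$$\kappa\sqrt{L+\ln m}\le\sqrt L\,(4+u)^{3/2}\le8\sqrt m.$$

Now apply Lemma 6 conditionally on $G$, and then take the $L$-th moment over $G$. This gives
$$[\ell_t]_L\le\frac{B\sqrt L}\sigma+\frac{(2+16e)\,C_1B\sigma L\sqrt m}{r^2}\le\frac\epsilon{2e}+\frac{92e\,C_1}{C_2^2}\,\epsilon.$$
With $C_2=37\sqrt{C_1}$, the right side is at most $\epsilon/e$. Lemma 4 with $p=L$ completes the proof, since $(e^\epsilon-1)e^{-L}=\delta$. ∎

**Theorem 2 (Sufficient condition).** Suppose that
$$\frac\rho B\ge\frac C\epsilon\Big(\ln Q+\min\{m,\;m^{1/4}L^{3/4}\}\Big).$$
Then for all $n,d$ and any $m$ rules, there is a $(B,\epsilon,\delta)$-TDP algorithm $A:\mathbb L\to\mathbb L$ that is jointly $(\rho,\gamma)$-accurate. If $m\ge L$, Algorithm 1 is such an algorithm, and it is jointly $(\rho,1)$-accurate.

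*Proof.* The functions $f_j$ in Step 1 are 1-Lipschitz. For $X\in\mathbb L$ they satisfy
$$f_j(X)=\big(T_j(X)-\tfrac12\big)\operatorname{mar}_{T_j}(X).$$
Suppose that $\|Y-F(X)\|_\infty\le\rho/8$. Some net point lies within $\rho/8$ of $X$, so Step 6 gives $\|F(X_{priv})-Y\|_\infty\le\rho/4$. Hence $\|F(X_{priv})-F(X)\|_\infty<\rho/2$. If $\operatorname{mar}_{T_j}(X)\ge\rho$, then $f_j(X_{priv})$ and $f_j(X)$ have the same strict sign, so $T_j(X_{priv})=T_j(X)$.

Step 6 is post-processing. It therefore remains to release a private $Y$ with $\|Y-F(X)\|_\infty=O(B\Lambda/\epsilon)$ with probability at least $\gamma$. Put $\beta=\ln(1/(1-\gamma))$. Since $Q\ge\frac38e^{\min\{\beta,L\}}$ and $\ln Q\ge1$, we have $\min\{\beta,L\}\le2\ln Q$.

*Case 1: $m\ge L$.* Proposition 2 gives the required error with probability one.

*Case 2: $m<L\le\beta$.* Here $L$ is finite. Add zero functions until there are $\lceil L\rceil$ functions, and apply Proposition 2. The error is $O(BL/\epsilon)$ with probability one, and $L\le2\ln Q$.

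*Case 3: $m<L$ and $\beta<L$.* Following [6, 9], add to $F(X)$ noise $\eta$ with density proportional to $e^{-\epsilon\|\eta\|_\infty/B}$. By the triangle inequality this is $(B,\epsilon,0)$-TDP. The variable $\Gamma=\epsilon\|\eta\|_\infty/B$ has the Gamma law with shape $m$, so $\mathbb Ee^{\Gamma/2}=2^m$. Markov's inequality gives $\mathbb P(\Gamma>2(m+\beta))\le e^{-\beta}=1-\gamma$. Finally, $m+\beta\le2\Lambda$. ∎

**Remark 1.** Consider $m$ queries of sensitivity one under any neighbor relation, with $\epsilon\le1$ and $e^{-m}\le\delta\le1/2$. Put $p=2+\ln(1/\delta)$, and add two zero queries so that their number $m'$ is at least $p$. Since $p\kappa\le4\sqrt{pm'}$, the bound in Lemma 6 is at most $5C_1\sqrt{pm'}$ whenever $\|w\|_\infty\le1$. By Lemma 4, adding the noise $5eC_1\sqrt{pm'}\,\xi/\epsilon$ to the answers is $(\epsilon,\delta)$-differentially private. The maximum error is $O(\sqrt{m\ln(1/\delta)}/\epsilon)$ with probability one. This answers the question in [7, Section 7] for this range of $\delta$. Dagan and Kur [8] obtained the same guarantee, with independent noise and adaptive queries, when $\ln(1/\delta)\le m/(\ln^2m\,\ln^4\ln m)$.

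## 2 Supplementary Note: Datasets with Few Features

When $D$ is much smaller than $m$, we replace Step 5 by a search among finitely many candidates. We use three standard facts [20].

- *Gaussian mechanism.* Let $\epsilon_1<1$ and $\|x-x'\|\le B$. If $\sigma>B\sqrt{2\ln(1.25/\delta_1)}/\epsilon_1$, then $N(x,\sigma^2I)$ and $N(x',\sigma^2I)$ are $(\epsilon_1,\delta_1)$-close.
- *Exponential mechanism.* Select one of $k$ options with probability proportional to $\exp(\epsilon_0\,\mathrm{score}/(2\Delta))$. Score vectors within $\Delta$ in the maximum norm give $(\epsilon_0,0)$-close selections. The selected score is more than $r$ below the best with probability at most $ke^{-\epsilon_0r/(2\Delta)}$.
- *Advanced composition.* For $K$ adaptive steps, each $(\epsilon_0,0)$-close given the history, the transcripts are $(\epsilon_0\sqrt{2K\ln(1/\delta_1)}+K\epsilon_0(e^{\epsilon_0}-1),\ \delta_1)$-close.

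**Theorem 3.** Let $\epsilon\le1$, $\delta>0$ and $\gamma<1$, and put $\lambda=\ln\frac{mD}{\delta(1-\gamma)}$. If
$$\frac\rho B\ge\frac C\epsilon\,D^{1/4}\lambda^{3/2},$$
then for any $m$ rules there is a $(B,\epsilon,\delta)$-TDP algorithm that is jointly $(\rho,\gamma)$-accurate.

*Proof.* Note that $\lambda>6$. For a large absolute constant $C_3$, set
$$\sigma=\frac{3B\sqrt\lambda}\epsilon,\quad r=\frac{C_3B}\epsilon D^{1/4}\lambda^{3/2},\quad\Delta=\frac{4eB\sigma\sqrt\lambda}r,\quad K=\lceil2D\lambda\rceil,\quad\epsilon_0=\frac\epsilon{4\sqrt{K\lambda}}.$$
Run Steps 1–4 with these values of $\sigma$ and $r$.

Let $R=\sigma(\sqrt D+\sqrt{2\lambda})$, so that $R/r\le D$. Fix an $r$-net $\mathcal N$ of the ball of radius $R$ about the origin, with $|\mathcal N|\le(1+2R/r)^D\le e^{D\lambda}<2^K$. Start with the candidate list $(F(Z+w))_{w\in\mathcal N}$, and repeat the following at most $K$ times.

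1. Let $\nu$ be a coordinatewise median of the current list.
2. Give each pair $(j,s)\in\{1,\dots,m\}\times\{\pm1\}$ the score $s(\Phi_j(X,Z)-\nu_j)$. Give an extra option, STOP, the score $6r$. Select an option by the exponential mechanism.
3. On STOP, set $Y=\nu$ and halt. Otherwise keep only the candidates $g$ with $s(g_j-\nu_j)>0$.

If the list empties or the rounds run out, set $Y=0$. Finish with Step 6 of Algorithm 1.

*Privacy.* Fix $B$-neighbors $X$ and $X'=X+v$, and let $Z=X+G$ with $G\sim N(0,\sigma^2I)$. Integrate (4) over $t$, using $Z-x_t=G-tv$. Minkowski's inequality gives
$$\big[\Phi_j(X',Z)-\Phi_j(X,Z)\big]_\lambda\le\frac{2B(\sigma\sqrt\lambda+B)}r\le\frac\Delta e.$$
Call $z$ *good* if $\|\Phi(X',z)-\Phi(X,z)\|_\infty\le\Delta$. By Markov's inequality and a union bound, $Z$ is good except with probability $me^{-\lambda}\le\delta/3$.

Fix an output event, and let $P_X(z)$ be its probability on input $X$ given $Z=z$. For good $z$, advanced composition gives
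$$P_X(z)\le\min\{1,e^{\epsilon/2}P_{X'}(z)\}+\delta/3.$$
The laws of $Z$ on inputs $X$ and $X'$ are $(\epsilon/2,\delta/3)$-close. Apply this to the $[0,1]$-valued function $\min\{1,e^{\epsilon/2}P_{X'}\}$, and add the three terms $\delta/3$. This proves $(B,\epsilon,\delta)$-TDP.

*Accuracy.* By Gaussian concentration, $\|G\|\le R$ except with probability $e^{-\lambda}$. On this event some candidate $g^*$ is within $r$ of $F(X)$ in the maximum norm. Since $\|\Phi(X,Z)-F(X)\|_\infty\le3r$, this candidate is within $4r$ of $\Phi(X,Z)$.

Using $K\le3D\lambda$ and taking $C_3$ large, we have
$$\frac{\epsilon_0r}{2\Delta}\ge\frac{C_3^2\,\lambda}{96\sqrt3\,e}\ge4\lambda.$$
So every selected score is within $r$ of the best, except with probability $K(2m+1)e^{-4\lambda}\le e^{-\lambda}$. Both events hold with probability at least $1-2e^{-\lambda}\ge\gamma$. Assume that they do.

Any selected pair $(j,s)$ has score at least $5r$, so $g^*$ survives that round. Each such round removes at least half of the list, because $\nu_j$ is a median. As $|\mathcal N|<2^K$, STOP must be selected within $K$ rounds. At that point every score is at most $7r$. Hence $\|Y-F(X)\|_\infty\le10r\le\rho/8$, and the first paragraph of the proof of Theorem 2 gives joint accuracy. ∎

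For rules that read only the first row, Theorem 3 applies with $D=d$. Theorem 1(i), with $\min\{m,d\}$ in place of $m$, gives rules of this kind that force $\lceil\rho/B\rceil\ge c\min\{m,d\}^{1/4}/\epsilon$ whenever $\rho\le\min\{m,d\}^{-1/4}/32$. The exponent $1/4$ in Theorem 3 therefore cannot be lowered.
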